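# On the frequentist validity of Bayesian graph limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** With i.i.d. data, Schwartz's Kullback-Leibler condition alone makes the posterior weakly consistent. We show that this is false for exchangeable random graphs, and that two standard priors are counterexamples. The correct prior-mass condition asks for mass $\exp(-o(\epsilon^{-2}))$ on Kullback-Leibler balls of radius $\epsilon$. For the stochastic block model with an unknown number of equally likely classes, we compute the limit of the posterior at every regular latent-position graphon. The limit has the true kernel but, in general, the wrong vertex distribution: a geometric mean of the true density and Jeffreys's density. At a generic graphon the same posterior visits every open set. Every Matérn process prior is inconsistent at generic continuous graphons. When its smoothness $\alpha$ exceeds the latent dimension $d$, the transition to consistency occurs at Hölder smoothness $(\alpha+d)/2$.

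## 1 Introduction

Kleijn [14] explains the frequentist validity of Bayesian limits as a comparison of two rates. One is the power of the available tests. The other is the rate at which the true distribution is *remotely contiguous* to a local prior predictive distribution. For i.i.d. data and a Kullback-Leibler prior, both are exponential in the sample size, and Schwartz's theorem follows. Kleijn asks what becomes of that theorem for dependent data, and names networks as a field of application.

We answer this question for exchangeable random graphs. Here the two rates have different orders. The power of tests is governed by the $n$ vertices, while remote contiguity is governed by the $n^2/2$ pairs of vertices. We show that this gap causes inconsistency for priors in common use, even when the truth is analytic and the parameter of interest is the edge density.

Section 2 gives the version of Schwartz's theorem that does hold. Section 3 contains the three main results: an explicit false limit (theorem 3.1), Freedman's phenomenon under a Kullback-Leibler prior (theorem 3.3), and a consistency threshold for Gaussian process priors (theorem 3.4). Section 4 concludes. Conventions and quoted results are in appendix A, examples in appendix B and proofs in appendix C.

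### 1.1 Consistency for sequences and for graphs

Doob's theorem [6] gives consistency outside a null set of the prior. The standard tool for a specified truth is the following.

**Theorem 1.1** (Schwartz [20]). *For i.i.d. observations from $P_0$, if the prior charges every Kullback-Leibler neighbourhood of $P_0$, then the posterior is consistent at $P_0$ in the weak topology.*

The classical counterexamples respect this theorem. The priors of Freedman [8] and of Diaconis and Freedman [4] violate its condition. The prior of Barron, Schervish and Wasserman [2] satisfies it, and fails only in the stronger Hellinger topology.

For exchangeable graphs the parameter is a *graphon* $W=(w,\mu)$: a probability measure $\mu$ on a latent space, together with a symmetric kernel $w$ with values in $[0,1]$. Unobserved positions $\xi_1,\dots,\xi_n$ are drawn independently from $\mu$. Vertices $i<j$ are then joined independently with probability $w(\xi_i,\xi_j)$. We write $X^n$ for the graph and $P_{W,n}$ for its law. The space $\mathscr W$ of graphons carries the cut distance $\delta_\square$. This metrizes weak convergence of the law of the infinite graph [5], so it is the exact counterpart of the topology in theorem 1.1. Doob's argument applies unchanged.

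Priors on graphons are surveyed in [19]. Gao, van der Vaart and Zhou [9] obtain optimal posterior contraction rates with block model priors. Their parameter is the matrix $(w(\xi_i,\xi_j))$ of the sampled vertices, and not the graphon that generates new vertices. Theorems for dependent data such as [10, 21] require sufficiently powerful tests, or conclude that a divergence rate is small. The divergence per pair, however, cannot distinguish $(w,\mu)$ from $(w,\mu')$ when $\mu'\geq b\mu$ for some $b>0$. Consistent frequentist estimators of the graphon exist [15, 18], so what follows is a defect of the posterior.

**Example 1.2.** Let $w(x,y)=\sin^2\frac{1+x+y}{2}$ on $[0,1]^2$, with latent density proportional to $e^{-9x}$. Fit a stochastic block model with a geometric prior on the number of classes, uniform class assignments and uniform edge probabilities. This prior satisfies the Kullback-Leibler condition at every graphon. The observed edge density tends to approximately $0.33$. The posterior for the edge density of the graphon concentrates at approximately $0.49$ (see example B.3). □

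## 2 Tests and prior mass for random graphs

### 2.1 Testing power

Write $W_0$ for the true graphon and $P_{0,n}=P_{W_0,n}$.

**Proposition 2.1.** *For every neighbourhood $U$ of $W_0$ there are $c>0$ and tests $\phi_n$ such that, for large $n$,*
$$P_{0,n}\phi_n+\sup_{W\notin U}P_{W,n}(1-\phi_n)\le e^{-cn}.$$

The order $n$ cannot be improved in general. If $W_0=(w,\mu)$ and $W=(w,\mu')$ with $\mu'\ge b\mu$, then $P_{W,n}\ge b^nP_{0,n}$. The two errors of any test then add up to at least $b^n$.

### 2.2 Kullback-Leibler priors and remote contiguity

Let $\mathrm{kl}(s,t)$ be the Kullback-Leibler divergence between Bernoulli laws with means $s$ and $t$.

**Definition 2.2.** Put
$$\mathrm{KL}(W_0,W)=\inf_\gamma\iint \mathrm{kl}\big(w_0(x,y),w(x',y')\big)\,d\gamma(x,x')\,d\gamma(y,y'),$$
where $\gamma$ runs over couplings of the two latent laws. Let $\varphi(\epsilon)=-\log\Pi(W:\mathrm{KL}(W_0,W)<\epsilon^2)$, using inner measure if necessary. We call $\Pi$ a *Kullback-Leibler prior at $W_0$* if $\varphi(\epsilon)<\infty$ for all $\epsilon>0$.

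Such a prior gives remote contiguity at the rates $e^{-cn^2}$, $c>0$. Proposition 2.1 calls for the rates $e^{-cn}$, which leads to a quantitative condition.

**Theorem 2.3.** *If $\epsilon^2\varphi(\epsilon)\to0$ as $\epsilon\downarrow0$, the posterior is consistent at $W_0$. The condition cannot be relaxed to $\limsup\epsilon^2\varphi(\epsilon)\le c$ for any $c>0$.*

The first assertion is an instance of the method of [14]. The second follows from an artificial prior (example B.1). The substantial question is what happens to natural priors that miss the condition.

## 3 Posterior limits

### 3.1 The limit of the block model posterior

The *block prior* draws $K\sim\pi$ and then a symmetric $K\times K$ matrix $B$ whose entries $B_{ab}$, $a\le b$, are independent and uniform on $[0,1]$. The graphon has kernel $B$ and the uniform latent law on $\{1,\dots,K\}$. We assume that $\pi(k)\ge ck^{-Ck}$ for all $k\geq1$ and some $c,C>0$, which allows Poisson, geometric and power-law priors. Uniform assignments are also the choice proposed for community detection in section 5 of [14]. The block prior is a Kullback-Leibler prior at every graphon (example B.2).

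Let $S=[0,1]^d$. We call a graphon $(w,p)$ *regular* if:

- $p$ is a continuous, strictly positive probability density on $S$;
- $w:S\times S\to(0,1)$ is continuously differentiable, and $x\mapsto w(x,\cdot)$ is injective;
- the Fisher information for the position of a vertex,
$$I(x)=\int_S\frac{\nabla_xw(x,y)\,\nabla_xw(x,y)^T}{w(x,y)(1-w(x,y))}\,p(y)\,dy,$$
is positive definite for all $x\in S$.

**Theorem 3.1.** *Let $W_0=(w,p)$ be regular, and let $q$ be the probability density with*
$$q(x)\ \propto\ p(x)^{\frac d{d+2}}\Big(\sqrt{\det I(x)}\Big)^{\frac2{d+2}}.$$
*Under the block prior, for every $\epsilon>0$,*
$$\Pi\big(W:\delta_\square(W,(w,q))<\epsilon\,\big|\,X^n\big)\to1\quad\text{in }P_{0,n}\text{-probability}.$$

**Corollary 3.2.** *Suppose also that the identity is the only homeomorphism $\sigma$ of $S$ with $w(\sigma x,\sigma y)=w(x,y)$ for all $x,y$. Then the posterior is consistent at $W_0$ if and only if $p\propto\sqrt{\det I}$.*

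The mechanism is as follows. To fit the edges with few parameters, the posterior divides the vertices as an optimal quantizer would. The resulting classes have unequal sizes, which costs only $O(n)$ in log prior probability. The gain in fit is of order $n\sqrt{\log n}$ if $d=1$, and at least $n^{4/3}$ if $d\ge2$. The posterior graphon nevertheless weights all classes equally. Its vertex distribution is therefore the point density of the quantizer. For $d=1$ the margin is small, so convergence should be expected to be slow.

### 3.2 Freedman's phenomenon under a Kullback-Leibler prior

Without regularity there need not be a limit at all. Consider the complete metric space of symmetric kernels $[0,1]^2\to[0,1]$ with the $L^1$-distance and uniform latent law.

**Theorem 3.3.** *Under the block prior, there is a residual set of true kernels for which*
$$\limsup_{n\to\infty}P_{0,n}\Pi(U|X^n)=1\quad\text{for every non-empty open }U\subset\mathscr W.$$

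Freedman [8] reached this conclusion for i.i.d. data by letting the prior be generic as well, and theorem 1.1 excludes it for Kullback-Leibler priors. Here the prior is fixed and explicit, and it satisfies the Kullback-Leibler condition everywhere.

### 3.3 Gaussian process priors

Inconsistency is not peculiar to step functions. Lloyd, Orbanz, Ghahramani and Roy [16] proposed Gaussian process priors for the kernel; we consider the Matérn family. Let $\alpha>0$. Let $F$ be a centred stationary Gaussian field on $\mathbb R^{2d}$ whose spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\alpha-d}$. The *Matérn prior* has the uniform latent law on $S$ and the kernel $\Psi\circ f$, where $\Psi$ is the logistic function and
$$f(x,y)=\tfrac12\big(F(x,y)+F(y,x)\big).$$

Let the truth have kernel $\Psi\circ f_0$ and the same latent law. The prior is Kullback-Leibler at every continuous $f_0$. Write $\mathcal C^\beta$ for the closure of the smooth symmetric functions on $S\times S$ in the Hölder norm of order $\beta$; thus $\mathcal C^0$ contains all continuous symmetric functions. Let $\mathscr K_\theta$ be the set of graphons whose kernel is constant on $T\times T$ for some $T$ of measure at least $\theta$. These are the graphons that contain an Erdős-Rényi community of relative size $\theta$.

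**Theorem 3.4.** *Under the Matérn prior the following hold.*

*(i) If $\alpha>d$ and $\beta>(\alpha+d)/2$, the posterior is consistent at every $f_0\in\mathcal C^\beta$.*

*(ii) If $0\le\beta<\min\{\alpha,(\alpha+d)/2\}$, the posterior is inconsistent on a residual subset of $\mathcal C^\beta$. More precisely, there is a $\theta>0$, depending only on the prior, such that on this subset $\delta_\square(W_0,\mathscr K_\theta)>0$, while*
$$\limsup_{n\to\infty}P_{0,n}\Pi\big(\delta_\square(W,\mathscr K_\theta)<\epsilon\,\big|\,X^n\big)=1\quad\text{for all }\epsilon>0.$$

For $\alpha>d$ this locates the threshold exactly. With $d=1$ and the customary $\alpha=5/2$ it equals $7/4$, so the posterior fails at generic continuously differentiable graphons. If the positions were observed, the same prior would be consistent at every continuous $f_0$ [22].

The cause is that a small group of vertices with fine structure can be fitted at a much lower reproducing-kernel norm when it is spread over a large part of the latent space. The posterior then takes the group to be large.

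## 4 Conclusions

*Schwartz's theorem does not extend from exchangeable sequences to exchangeable graphs.* For sequences, a poor match between prior and truth slows convergence but leaves weak consistency intact. For graphs, the match must be good enough to estimate edge probabilities faster than $n^{-1/2}$ before prior mass guarantees any consistency.

*The choice of latent law matters.* Every graphon can be represented with uniform latent variables, so fixing their law does not restrict the model. In a prior it couples the resolution given to a group of vertices with the size attributed to that group. Our negative results rest on this coupling and do not cover priors with free class weights.

*Open cases.* Theorem 3.4 does not decide the threshold value itself, nor the range $\alpha\le d$, $\beta\ge\alpha$. It also does not cover squared-exponential covariances or random length scales.

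## A Definitions and conventions

Constants $c,C>0$ may change from line to line. A statement holds *with high probability* (w.h.p.) if its probability under the truth tends to one. The posterior *concentrates on* a sequence of sets if their posterior mass tends to one in probability. For a positive definite matrix $I$ we write $|u|_I^2=u^TIu$.

**Graphons.** We use the following facts from [13, 17]. After identification of graphons at distance zero, $(\mathscr W,\delta_\square)$ is a compact metric space, and the homomorphism densities $t(H,\cdot)$ of finite graphs $H$ generate its topology. Every graphon has a representative on $[0,1]$ with uniform latent law. A convergent sequence has such representatives that converge in the norm $\|w\|_\square=\sup_{A,A'}|\int_{A\times A'}w|$. Let $\delta_1$ be defined like $\mathrm{KL}$, with $|s-t|$ in place of $\mathrm{kl}(s,t)$. Then $\delta_\square\le\delta_1$. Finally, $\delta_\square=0$ if and only if the kernels agree almost everywhere under some coupling.

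**Quantization.** Zador's theorem ([11], theorem 6.2) and a linear change of variables give a constant $z_d>0$ such that, for a cube $Q$ and a positive definite matrix $I$,
$$\lim_{k\to\infty}k^{2/d}\min_{|\Gamma|\le k}\int_Q\min_{c\in\Gamma}|x-c|_I^2\,dx=z_d\,|Q|^{1+2/d}(\det I)^{1/d}.\tag{A.1}$$

**Matérn fields.** Put $s=\alpha+d$. The reproducing kernel Hilbert space $\mathbb H$ of $F$ on $S\times S$ consists of the restrictions of functions in $H^s(\mathbb R^{2d})$, with equivalent norm. Lemmas 3 and 4 of [23] give
$$-\log\Pr(\|F\|_\infty<\epsilon)\le C\epsilon^{-2d/\alpha},\qquad \inf_{\|h-f_0\|_\infty<\epsilon}\|h\|_{\mathbb H}^2\le C\epsilon^{-2(s-\beta)/\beta},\tag{A.2}$$
the latter for $f_0\in C^\beta\cap H^\beta$ and $\beta\le\alpha$. Anderson's inequality extends the first bound to comparable spectral densities. We also use the Cameron-Martin bound and Borell's inequality (see [22]):
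$$\Pr(\|F-h\|_\infty<\epsilon)\ge e^{-\|h\|_{\mathbb H}^2/2}\Pr(\|F\|_\infty<\epsilon),\tag{A.3}$$
$$\Pr\Big(\inf_{\|h\|_{\mathbb H}\le R}\|F-h\|_\infty>\epsilon\Big)\le e^{-R^2/8}.\tag{A.4}$$
The last holds once $R^2$ exceeds a universal multiple of $1-\log\Pr(\|F\|_\infty<\epsilon)$.

**Sobolev balls.** In supremum norm, the unit ball of $H^s([0,1]^{2d})$ has $\epsilon$-entropy at most $C\epsilon^{-2d/s}$ [3], and its elements are uniformly Hölder continuous.

Let $g\in H^s(\mathbb R^{2d})$, and let $Q$ range over non-overlapping cubes of side $\ell\le1$. The Bramble-Hilbert lemma for real orders [7] gives polynomials $g_Q$ of degree less than $s$ with the following property. If $b_Q$ is the $H^s$-norm of $(g-g_Q)|_Q$ after rescaling $Q$ to the unit cube, then
$$\sum_Qb_Q^2\le C\ell^{2\alpha}\|g\|_{H^s}^2,\qquad \sup_Q|g-g_Q|\le Cb_Q.\tag{A.5}$$

## B Examples

**Example B.1** (Sharpness of theorem 2.3). Let $w_0\equiv\frac12$. Let $W'$ have kernel $\frac12$ on $[0,1-\delta]^2$ and $1$ elsewhere, so that $P_{W',n}\ge(1-\delta)^nP_{0,n}$. Give $W'$ prior mass $\frac12$. Give the remaining mass to the constant kernels $\frac12+t$, where $t\in(0,\frac14]$ has distribution function $\exp(16c-c/t^2)$. Since $\mathrm{kl}(\frac12,\frac12+t)\sim2t^2$, we have $\limsup\epsilon^2\varphi(\epsilon)\le2c$.

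Put $N=\binom n2$. Uniformly in $t$, the log-likelihood ratio of $\frac12+t$ against $\frac12$ is at most $O_P(nt)-2Nt^2\le O_P(1)-Nt^2$. Splitting at $t=n^{-1/2}$, the integrated likelihood ratio of the constants is $O_P(e^{-cn}+e^{-n/2})$. For small $\delta$ this is negligible compared with $(1-\delta)^n$, so the posterior concentrates on $W'$. □

**Example B.2** (Prior mass of the block prior). Represent $W_0$ on $[0,1]$, and let $w_K$ be the average of $w_0$ over the squares of a regular $K\times K$ grid. Then $w_K\to w_0$ in $L^1$. With $h$ the binary entropy,
$$\iint\mathrm{kl}(w_0,w_K)=\iint h(w_K)-\iint h(w_0)\to0.$$
Replacing each value $v$ of $w_K$ by any point of $[(1-\delta)v,(1-\delta)v+\delta]$ adds at most $-\log(1-\delta)$. So the block prior is Kullback-Leibler at $W_0$.

For a regular graphon with $d=1$, take $K\asymp1/\epsilon$ intervals of equal probability and entries accurate to $c\epsilon$. This gives $\varphi(\epsilon)=O(\epsilon^{-2}\log(1/\epsilon))$, which misses theorem 2.3 by only a logarithm. □

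**Example B.3.** The kernel of example 1.2 has $I\equiv1$ for every $p$, so $q\propto p^{1/3}\propto e^{-3x}$. If the latent density is proportional to $e^{-\lambda x}$, the edge density is
$$\tfrac12-\tfrac12\mathrm{Re}\bigg[e^{i}\Big(\frac{\lambda(1-e^{i-\lambda})}{(\lambda-i)(1-e^{-\lambda})}\Big)^2\bigg].$$
This is approximately $0.33$ for $\lambda=9$ and $0.49$ for $\lambda=3$. □

## C Proofs

### C.1 Tests and prior mass

Let $P_n^\Pi$ be the prior predictive distribution. For any law $Q$ on graphs, test $\phi$, measurable parameter set $V$ and $r>0$, Bayes's formula gives
$$Q\,\Pi(V|X^n)\le Q\big(P_n^\Pi(X^n)<e^{-r}Q(X^n)\big)+Q\phi+e^r\int_VP_{\vartheta,n}(1-\phi)\,d\Pi(\vartheta).\tag{C.1}$$
The parameter $\vartheta$ may include the latent positions.

**Proof of proposition 2.1.** The set $U$ contains a set of the form $\{W:|t(H_l,W)-t(H_l,W_0)|<2\eta,\ l\le l_0\}$. The injective density of $H_l$ in $X^n$ is unbiased for $t(H_l,W)$. Generate $X^n$ from $n$ independent variables, the $i$-th containing $\xi_i$ and the randomization of the edges to earlier vertices. Changing one variable affects only the edges at one vertex, so it changes the density by $O(1/n)$. Reject when some density differs from $t(H_l,W_0)$ by at least $\eta$. The bounded differences inequality bounds both errors. □

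**Proof of theorem 2.3.** Choose $\epsilon_n$ with $n^2\epsilon_n^2+\varphi(\epsilon_n)=o(n)$, and measurable sets $B_n\subset\{\mathrm{KL}(W_0,\cdot)<\epsilon_n^2\}$ of prior mass $e^{-\varphi(\epsilon_n)}$. Revealing coupled latent variables can only increase divergence. So the divergence of $P_{0,n}$ from $P_{W,n}$ is at most $n^2\epsilon_n^2$ for $W\in B_n$. By convexity the same holds for the mixture $P_n^{\Pi|B_n}$.

The positive part of a log-likelihood ratio has mean at most the divergence plus one. Markov's inequality therefore gives $P_n^\Pi(X^n)\ge e^{-cn}P_{0,n}(X^n)$ w.h.p., for every $c>0$. Now apply (C.1) and proposition 2.1. Sharpness is example B.1. □

From here on we condition on the true positions $\xi_i$. Let $P=(P_{ij})$ be the matrix of true kernel values, including the diagonal. Its entries will lie in a fixed compact subinterval of $(0,1)$. Write $L_M$ for the likelihood of a matrix $M$ of edge probabilities, and $L=L_P$.

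**Lemma C.1.** *Let $\nu$ be a probability measure on matrices with entries in a fixed compact subinterval of $(0,1)$. If $\int\sum_{i<j}\mathrm{kl}(P_{ij},M_{ij})\,d\nu\le r$ and $r\to\infty$, then $\int L_M\,d\nu\ge Le^{-(1+o(1))r}$ w.h.p.*

**Proof.** By Jensen's inequality it suffices to consider $\int\log(L_M/L)\,d\nu$. Its mean is at least $-r$. Its variance is at most $C\int\sum(P_{ij}-M_{ij})^2d\nu\le Cr$. Apply Chebyshev's inequality. □

### C.2 The posterior on partitions

The class assignments induce a partition $\mathcal A$ of the vertices into $k$ non-empty classes $A_a$ of sizes $n_a$. Its prior probability $v(k)=\sum_{K\ge k}\pi(K)K^{-n}K!/(K-k)!$ satisfies
$$\pi(k)k^{-n}\le v(k)\le k^{k-n}.\tag{C.2}$$

For $a\le b$, the *block* $ab$ consists of the $N_{ab}$ vertex pairs with ends in $A_a$ and $A_b$. Empty blocks are ignored. Let $\bar P_{ab}$ be the mean of $P$ over the block. With sums over the block, define
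$$D_{ab}=\sum\mathrm{kl}(P_{ij},\bar P_{ab})=\min_u\sum\mathrm{kl}(P_{ij},u),\qquad D(\mathcal A)=\sum_{a\le b}D_{ab}.$$

Let $L_{ab}$ be the true likelihood of the block, and $\bar L_{ab}$ its likelihood under a common edge probability, integrated over $[0,1]$. The posterior probability of $\mathcal A$ is $v(k)\bar L(\mathcal A)/P_n^\Pi(X^n)$, where $\bar L(\mathcal A)=\prod\bar L_{ab}$.

If $k\to\infty$ and $k=o(n)$, then for a given partition, w.h.p.,
$$\log\big(\bar L(\mathcal A)/L\big)\ge-(1+o(1))\big[\tfrac12k^2\log(n/k)+D(\mathcal A)\big].\tag{C.3}$$
To see this, restrict each integral to an interval of length $k/n$ around $\bar P_{ab}$. The divergence is then at most $D(\mathcal A)+Ck^2$, and lemma C.1 applies.

By Pinsker's inequality, the squared Frobenius distance from $P$ to the $n\times n$ matrix of block means is at most $D(\mathcal A)+n$. Rows of the latter coincide within classes. Hence the rows $P_i$ of $P$ satisfy
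$$\sum_a\frac1{2n_a}\sum_{i,i'\in A_a}\|P_i-P_{i'}\|^2\le D(\mathcal A)+n.\tag{C.4}$$

For upper bounds we use fractional moments, as in [1, 24]. A small exponent preserves the constants in (C.3).

**Lemma C.2.** *For every $\eta\in(0,\frac12]$ there are $t\in(0,\frac12]$ and $c,C>0$ such that the cost $e_{ab}=-t^{-1}\log\mathbb E(\bar L_{ab}/L_{ab})^t$ satisfies:*

*(a) $e_{ab}\ge\frac12\log N_{ab}+(1-\eta)D_{ab}-C$;*

*(b) $e_{ab}\ge c$ if $N_{ab}\ge2$, and $e_{ab}\ge(\bar P_{ab}-\frac12)^2$ if $N_{ab}=1$.*

**Proof.** Drop the indices, and let $\hat P$ be the fraction of the $N$ pairs that are edges. We have $1/\bar L=(N+1)\binom N{N\hat P}$, so Stirling's bounds give
$$\bar L\le CN^{-1/2}L_{\hat P}=CN^{-1/2}L_{\bar P}\,e^{N\mathrm{kl}(\hat P,\bar P)}\le CN^{-1/2}L_{\bar P}\,e^{CN(\hat P-\bar P)^2}.$$
By Hoeffding's inequality, $\mathbb E\exp(2tCN(\hat P-\bar P)^2)\le4$ for small $t$.

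The variable $\log(L_{\bar P}/L)$ has mean $-D$. It is a sum of independent terms with ranges at most $C|P_{ij}-\bar P|$. Hoeffding's lemma and Pinsker's inequality give $\mathbb E(L_{\bar P}/L)^{2t}\le\exp(-2tD+Ct^2D)$. For small $t$, (a) follows by the Cauchy-Schwarz inequality.

By Jensen's inequality, $e\ge-2\log\mathbb E(\bar L/L)^{1/2}$. This is at least the squared total variation distance between the two laws. For $N=1$ that distance is $|\bar P-\frac12|$. For $N\ge2$ it is bounded below, because two edges have covariance $1/12$ under $\bar L$ and $0$ under $L$. □

Put $\mathcal E(\mathcal A)=\sum e_{ab}$. Since $D_{ab}=0$ when $N_{ab}=1$, the lemma implies
$$D(\mathcal A)\le C\mathcal E(\mathcal A).\tag{C.5}$$
Let $\mathfrak F$ be a family of partitions that depends only on the positions. Subadditivity of $x\mapsto x^t$, independence of the blocks and Markov's inequality show that, w.h.p.,
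$$\sum_{\mathcal A\in\mathfrak F}v(k)\frac{\bar L(\mathcal A)}L\le n\Big(\sum_{\mathcal A\in\mathfrak F}v(k)^te^{-t\mathcal E(\mathcal A)}\Big)^{1/t}.\tag{C.6}$$

The next lemma passes from partitions to graphons.

**Lemma C.3.** *Fix $c>0$. Suppose the posterior concentrates on partitions with $n^c\le k\le n^{1-c}$ in which all but $o(k)$ classes are designated good, each good class having at least $n^c$ vertices. Then the $\delta_1$-distance from $W$ to the graphon with kernel $\bar P_{ab}$ and uniform latent law on the good classes tends to zero in posterior probability.*

**Proof.** Given $\mathcal A$, the number $K$ is independent of the data. As in (C.2), the conditional probability that $K\ge(1+\eta)k$ is at most $(1+\eta)^{k-n}k^k/\pi(k)$, which tends to zero. So the good classes carry a fraction $1-o(1)$ of the latent law.

W.h.p., the edge density between any two disjoint sets of sizes $l'\ge l\ge n^c$ is within $n^{-c/3}$ of its mean. Indeed, there are at most $n^{2l'}$ such pairs of sets, and each fails with probability at most $2\exp(-2l'n^{c/3})$. For distinct good classes, the beta posterior of the corresponding entry of $B$ therefore has mean $\bar P_{ab}+o(1)$ and variance $o(1)$, uniformly. Diagonal blocks have total weight $o(1)$. □

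### C.3 Proof of theorem 3.1

For a finite configuration $\Gamma$ in $S$, counted with multiplicity, put
$$\Delta(\Gamma)=\int_S\min_{c\in\Gamma}|x-c|^2_{I(x)}\,p(x)\,dx.$$
The following is a version of known results on optimal quantization [11, 12]. We derive the form that we need.

**Lemma C.4.** *There is a $Z>0$ such that $k^{2/d}\min_{|\Gamma|=k}\Delta(\Gamma)\to Z$. If $|\Gamma_j|\to\infty$ and $|\Gamma_j|^{2/d}\Delta(\Gamma_j)\to Z$, the empirical distribution of $\Gamma_j$ converges weakly to $q$.*

**Proof.** Let $h=p(\det I)^{1/d}$, so that $q\propto h^{d/(d+2)}$, and let $Z=z_d(\int h^{d/(d+2)})^{(d+2)/d}$. Divide $S$ into small equal cubes $Q_l$ with $q$-masses $q_l$. Let $\omega$ denote errors that vanish with the mesh. Placing $\lfloor kq_l\rfloor$ points optimally in each $Q_l$ gives the upper bound $(1+\omega)Z$, by (A.1).

Conversely, pass to a subsequence along which the fraction of $\Gamma_j$ in $Q_l$ tends to $\lambda_l$. Consider a slightly smaller cube concentric with $Q_l$. Replacing all points outside $Q_l$ by a suitable fixed finite set does not increase the integrand on this cube. Hence (A.1) gives
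$$\liminf_j|\Gamma_j|^{2/d}\Delta(\Gamma_j)\ge(1-\omega)Z\sum_lq_l\Big(\frac{q_l}{\lambda_l}\Big)^{2/d}\ge(1-\omega)Z\Big(1+\frac1d\Big(\sum_l|q_l-\lambda_l|\Big)^2\Big).$$
The last step uses the inequalities of Jensen and Pinsker. Both assertions follow as the mesh tends to zero. □

Define
$$K_n=(n^2/\log n)^{d/(2d+2)},\qquad r_n=K_n^2\log n=n^2K_n^{-2/d}.$$
Then $\log(n/K_n)\sim(\log n)/(d+1)$ and $n\log\log n=o(r_n)$. For $d\ge2$ we even have $n\log n=o(r_n)$. The function
$$J(\kappa)=\frac{\kappa^2}{2d+2}+\frac Z2\kappa^{-2/d}$$
has a unique minimizer $\kappa_*\in(0,\infty)$. Put $J_*=J(\kappa_*)$.

**Step 1: the positions.** Take a grid of mesh $\asymp K_n^{-1/d}/\log n$. Expected cell counts grow like a power of $n$. So w.h.p. all counts are $1+o(1)$ times their expectations, uniformly. We fix such positions. Then, uniformly in $\Gamma$,
$$\frac1n\sum_i\min_{c\in\Gamma}|\xi_i-c|^2_{I(\xi_i)}=(1+o(1))\Delta(\Gamma)+o(K_n^{-2/d}).\tag{C.7}$$

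The functions $(w(x,\cdot)-w(x',\cdot))/|x-x'|$ form a relatively compact subset of $C(S)$. By regularity its closure does not contain zero. Hence $\|P_i-P_{i'}\|^2\ge cn|\xi_i-\xi_{i'}|^2$. Let $V_a$ be the sum of squared distances from the positions in $A_a$ to their mean, and put $V=\sum V_a$. By (C.4),
$$nV\le C(D(\mathcal A)+n).\tag{C.8}$$

Next, consider disjoint vertex sets $A_a$ that cover $(1-o(1))n$ vertices and whose positions have diameters tending to zero uniformly. Let $c_a$ be their mean positions. We claim that
$$D=(1+o(1))\,\frac n2\sum_a\sum_{i\in A_a}|\xi_i-c_a|^2_{I(c_a)}+O(n).\tag{C.9}$$
Put $G=2\arcsin\sqrt w$. On the scale $2\arcsin\sqrt{\cdot}$, the divergence between nearby probabilities is $\frac12+o(1)$ times their squared distance. Including the $n$ diagonal terms, we get
$$D=\big(\tfrac14+o(1)\big)\sum_{a,b}\min_u\sum_{i\in A_a,\,j\in A_b}\big(G(\xi_i,\xi_j)-u\big)^2+O(n).$$
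With $u_i=\xi_i-c_a$ and $u_j=\xi_j-c_b$, Taylor's formula gives
$$G(\xi_i,\xi_j)=G(c_a,c_b)+\nabla_xG(c_a,c_b)\cdot u_i+\nabla_xG(c_b,c_a)\cdot u_j+o(|u_i|+|u_j|).$$
On $A_a\times A_b$ the two linear terms are centred and orthogonal. The sum over $a,b$ therefore equals
$$2\sum_a\sum_{i\in A_a}u_i^T\Big(\sum_bn_b\nabla_xG(c_a,c_b)\nabla_xG(c_a,c_b)^T\Big)u_i+o\Big(n\sum_i|u_i|^2\Big).$$
The matrix in brackets is $n(I(c_a)+o(1))$, which proves (C.9).

**Step 2: the denominator.** Take an optimal configuration of $\lceil\kappa_*K_n\rceil$ points, and add a grid of $o(K_n)$ points with vanishing mesh. Assign each vertex to the point that minimizes $|\xi_i-c|_{I(\xi_i)}$. The classes have vanishing diameters, and their means minimize the sums in (C.9). By (C.7), (C.9) and lemma C.4, this partition has $D\le(\frac12Z\kappa_*^{-2/d}+o(1))r_n$. With (C.2) and (C.3) we obtain, w.h.p.,
$$P_n^\Pi(X^n)/L\ge K_n^{-n}\exp\big(-(J_*+o(1))r_n\big).\tag{C.10}$$

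**Step 3: the number of classes.** Fix $\eta\in(0,\frac12]$ in lemma C.2. There are at most $n^n$ partitions. By (C.6) and (C.10), the posterior concentrates on
$$\mathfrak F_0=\{\mathcal A:\mathcal E(\mathcal A)\le r_n\log n\}.$$
On $\mathfrak F_0$ we have $V\le CnK_n^{-2/d}\log n$, by (C.5) and (C.8).

Since $w\not\equiv\frac12$, lemma C.2(b) gives a $\delta>0$ such that any partition with at least $(1-\delta)n$ singletons costs at least $cn^2$. So a partition in $\mathfrak F_0$ has at least $\delta n$ vertices in classes of size two or more. Let $k'$ be the number of those classes.

If $k'\le K_n$ and $c$ is small, the balls of radius $c(k')^{-1/d}$ around their means contain at most $\delta n/2$ positions. In that case $V\ge c'n(k')^{-2/d}$. It follows in either case that $k'\ge cK_n(\log n)^{-d/2}$. At least $k'(k-1)/2$ blocks have $N_{ab}\ge2$, so lemma C.2(b) also gives $k'(k-1)\le Cr_n\log n$. Thus, on $\mathfrak F_0$ and for large $n$,
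$$cK_n(\log n)^{-d/2}\le k\le\bar K:=K_n(\log n)^{d+3}.$$
By (C.2), it follows that $K_n^nv(k)\le e^{O(n\log\log n)}=e^{o(r_n)}$ there.

**Step 4: counting partitions.** We claim that, for every $c>0$,
$$\sum_{\mathcal A:\,k\le\bar K}e^{-cD(\mathcal A)}\le e^{o(r_n)}.\tag{C.11}$$
For $d\ge2$ the bound $n^n$ suffices. For $d=1$, use (C.8) and round the class means to multiples of $1/n$. The sum is then at most
$$e^{Cn}\sum_{k\le\bar K}\ \sum_{c_1,\dots,c_k}\ \prod_{i=1}^n\sum_{a=1}^ke^{-c'n(\xi_i-c_a)^2},$$
where each $c_a$ takes at most $n+1$ values. The mesh in step 1 is below $n^{-1/2}$, so $n^{-1}\sum_i\exp(-c'n(\xi_i-x)^2)\le Cn^{-1/2}$ for all $x$. By the arithmetic-geometric mean inequality, each product is at most $(C\bar Kn^{-1/2})^n=e^{O(n\log\log n)}$. There are $e^{o(n)}$ products, which proves (C.11).

Apply (C.6) to the partitions in $\mathfrak F_0$ with $\mathcal E>(1+3\eta)J_*r_n$. Write $\mathcal E=(1-\eta)\mathcal E+\eta\mathcal E$, and sum out the second term using (C.5) and (C.11). The left-hand side of (C.6) is then at most
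$$K_n^{-n}\exp\big(-(1-\eta)(1+3\eta)J_*r_n+o(r_n)\big).$$
This is negligible compared with (C.10). So the posterior concentrates on the partitions in $\mathfrak F_0$ with
$$\mathcal E(\mathcal A)\le(1+3\eta)J_*r_n.\tag{C.12}$$

**Step 5: the shape of these partitions.** Call a class *good* if $n_a\ge n/(\bar K\log n)$ and $V_a\le n_a/\log^3n$. Its *core* consists of its vertices within distance $1/\log n$ of its mean position. By Chebyshev's inequality the core contains a fraction at least $1-1/\log n$ of the class. By the bounds on $k$ and $V$, the cores cover all but $O(n/\log n)$ vertices.

Let the numbers of good and other classes be $\kappa K_n$ and $\kappa_0K_n$. Let $\Gamma$ consist of the mean positions $c_a$ of the cores. Form $\Gamma'$ by adding a grid with $\asymp K_n/\log\log n$ points. The vertices outside the cores contribute $o(K_n^{-2/d})$ to the left-hand side of (C.7) for $\Gamma'$. Removing vertices does not increase $D_{ab}$. Applying (C.9) to the cores therefore gives
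$$\sum_{a\le b\text{ good}}D_{ab}\ge(\tfrac12-o(1))n^2\Delta(\Gamma')-o(r_n).$$

For two good classes, $\frac12\log N_{ab}-C\ge(1-o(1))(\log n)/(d+1)$. For a good class and any other class we get half of this bound. All costs are non-negative, so lemma C.2(a) yields
$$\frac{\mathcal E(\mathcal A)}{r_n}\ge(1-\eta-o(1))\Lambda-o(1),\qquad \Lambda=\frac{\kappa^2+\kappa\kappa_0}{2d+2}+\tfrac12K_n^{2/d}\Delta(\Gamma').$$
The quantity $\Lambda$ does not depend on $\eta$. By (C.12), the posterior concentrates on $\Lambda\le J_*+o(1)$.

On the other hand, $|\Gamma'|=(\kappa+o(1))K_n$, and lemma C.4 gives $\Delta(\Gamma')\ge(Z-o(1))|\Gamma'|^{-2/d}$. Since $J$ has a unique minimizer, this forces
$$\kappa\to\kappa_*,\qquad\kappa_0\to0,\qquad|\Gamma'|^{2/d}\Delta(\Gamma')\to Z.$$
By lemma C.4 the empirical distribution of $\Gamma'$, and hence that of $\Gamma$, tends to $q$.

For good classes, $\bar P_{ab}=w(c_a,c_b)+o(1)$ uniformly. Lemma C.3 and the uniform continuity of $w$ now show that $\delta_1(W,(w,q))\to0$ in posterior probability. □

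**Proof of corollary 3.2.** If $(w,p)$ and $(w,q)$ are the same graphon, some coupling $\gamma$ of $p$ and $q$ gives $w(x,y)=w(x',y')$ almost everywhere. By continuity this holds for all $(x,x'),(y,y')$ in the support of $\gamma$. The support is compact and projects onto $S$ in both coordinates. Injectivity of $x\mapsto w(x,\cdot)$ makes it the graph of a homeomorphism that preserves $w$. That homeomorphism is the identity, so $p=q$. Finally, $p=q$ is equivalent to $p^2\propto\det I$. □

### C.4 Proof of theorem 3.3

For an open $U\neq\varnothing$ and $l\ge1$, consider the true kernels for which $P_{0,n}\Pi(U|X^n)>1-1/l$ for some $n\ge l$. This set is open, because $P_{0,n}$ depends continuously on the kernel. The space $\mathscr W$ has a countable base, so it suffices to show that the set is dense.

**Construction.** Take step kernels $w_0$ and $w_1$, constant on products of intervals and with values in $(0,1)\setminus\{\frac12\}$, such that $w_1\in U$. Choose $b\in(0,1)\setminus\{\frac12\}$ outside the range of $w_1$. Let $\rho>0$ be so small that $U$ contains the $2\rho$-ball around $w_1$, and that distinct numbers among $0,\frac12,1,b$ and the values of $w_1$ differ by more than $3\rho$.

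Put $T=\lfloor n^{3/4}\rfloor$. Choose a symmetric $T\times T$ sign matrix $\zeta$ in which any two rows differ in at least $T/3$ places; a random choice works for large $n$. Define
$$R_{\tau\tau'}=w_1(\tau/T,\tau'/T)+\rho\,\zeta_{\tau\tau'}.$$

Fix $\epsilon>0$. Call $[0,1-\epsilon]$ type $0$, and divide the rest of $[0,1]$ into equal intervals of types $1,\dots,T$. Let the true kernel equal $w_0$ within type $0$, equal $b$ between type $0$ and the other types, and equal $R$ between non-zero types. It lies within $2\epsilon$ of $w_0$ in $L^1$.

W.h.p. every non-zero type has $(1+o(1))\epsilon n/T$ vertices, uniformly. Then vertices of different types satisfy $\|P_i-P_{i'}\|^2\ge cn$.

**The posterior.** The partition given by the steps of the true kernel has $T+O(1)$ classes and $D=0$. Also $n\log n=o(T^2)$. Take $\eta=\frac12$ in lemma C.2. By (C.2), (C.3) and (C.6), the posterior concentrates on
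$$\mathcal E(\mathcal A)\le(\tfrac12+o(1))T^2\log(n/T).\tag{C.13}$$

All $P_{ij}$ are bounded away from $\frac12$, so every block costs at least $c$. Hence $k\le CT\sqrt{\log n}$, and the classes smaller than $n/(T\log n)$ contain $o(n)$ vertices in total. If $A_a$ contains $n_{a\tau}$ vertices of type $\tau$, then (C.4) and (C.5) give
$$\sum_a\big(n_a-\max_\tau n_{a\tau}\big)\le\sum_an_a\Big(1-\sum_\tau\frac{n_{a\tau}^2}{n_a^2}\Big)\le C\,\frac{D(\mathcal A)+n}n=O(\sqrt n\log n).$$

Call a class good if it has at least $n/(T\log n)$ vertices, a fraction at least $1-1/\log n$ of which share one non-zero type. We call that type dominant. All but $o(n)$ vertices of non-zero type lie in good classes in which their own type is dominant. So at least $(1-o(1))T$ different types are dominant in good classes.

Suppose there are $k_1$ good classes and $k_0$ others. Lemma C.2(a) gives
$$\mathcal E\ge(\tfrac12-o(1))(k_1^2+k_0k_1)\log(n/T).$$
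Comparison with (C.13) shows that $k_1=(1+o(1))T$ and $k_0=o(T)$. Up to $o(T)$ exceptions, good classes thus correspond bijectively to non-zero types, and $\bar P_{ab}$ is within $o(1)$ of the corresponding entry of $R$. By lemma C.3 the posterior concentrates within distance $\rho+o(1)$ of $w_1$, and hence in $U$. Since $w_0$ and $\epsilon$ were arbitrary, the set is dense. □

### C.5 Proof of theorem 3.4

Recall that $s=\alpha+d$.

**Part (i).** Choose $\beta'$ with $s/2<\beta'<\min\{\alpha,\beta\}$. Then $f_0\in C^{\beta'}\cap H^{\beta'}$. Since $\mathrm{kl}(\Psi(u),\Psi(v))\le(u-v)^2/8$, (A.2) and (A.3) give
$$\varphi(\epsilon)\le C\big(\epsilon^{-2d/\alpha}+\epsilon^{-2(s-\beta')/\beta'}\big)=o(\epsilon^{-2}).$$
Theorem 2.3 applies.

**Part (ii).** Fix $\gamma$ with $\beta<\gamma<\min\{\alpha,s/2\}$. Let $m\to\infty$ through powers of two, and put
$$k=m^d,\qquad a=m^{-\gamma},\qquad E=a^2m^{2s},\qquad n=\lceil m^s\log m\rceil,\qquad\epsilon_m=m^{-\alpha}.$$
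The restrictions on $\gamma$ ensure that
$$n\log n+n^2\epsilon_m^2+\epsilon_m^{-2d/\alpha}+(\sqrt E/\epsilon_m)^{2d/s}=o(E),\qquad\epsilon_m=o(a/\log m).\tag{C.14}$$

**Step 1: a perturbation.** Fix a smooth symmetric $f_0$ and $\rho\in(0,\frac12)$. Let $\psi$ be smooth, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. For a symmetric sign matrix $\zeta$ indexed by $\{0,\dots,m-1\}^d$, to be chosen in step 4, let the truth be
$$f_m(x,y)=f_0(x,y)+a\sum_{i,j}\zeta_{ij}\,\psi(mx/\rho-i)\,\psi(my/\rho-j).$$
The perturbation has $C^\beta$-norm $O(a(m/\rho)^\beta)$, which tends to zero.

**Step 2: the denominator.** Let $\tau:S\to S$ act on each coordinate by a smooth increasing diffeomorphism of $[0,1]$ that maps $[0,\rho]$ linearly onto $[0,\frac12]$. The function
$$f^*(x,y)=f_m(\tau^{-1}x,\tau^{-1}y)$$
is the sum of a fixed smooth function and $a\sum\zeta_{ij}\psi(2mx-i)\psi(2my-j)$. The latter has $H^s$-norm at most $Cam^s$, by interpolation between integer orders. So $\|f^*\|_{\mathbb H}^2\le C_1E$ for large $m$, where **$C_1$ does not depend on $f_0$, $\rho$ or $\zeta$**.

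Denote the latent positions in the Bayesian model by $u_1,\dots,u_n$. Consider the event that $\|F-f^*\|_\infty<\epsilon_m$ and $|u_i-\tau\xi_i|\le n^{-C}$ for all $i$, with $C$ large. By (A.2), (A.3) and (C.14), its prior probability is at least $\exp(-C_1E/2-o(E))$. On this event, $|f(u_i,u_j)-f_m(\xi_i,\xi_j)|\le2\epsilon_m$. Lemma C.1 gives, w.h.p.,
$$P_n^\Pi(X^n)\ge Le^{-C_1E}.\tag{C.15}$$

**Step 3: the posterior fits the edges.** By (A.4), there is a constant $C_2$, depending only on the prior, such that outside a set of prior mass $e^{-2C_1E}$,
$$\|f-g\|_\infty\le\epsilon_m\quad\text{for some }g\text{ with }\|g\|_{H^s}\le R:=C_2am^s.\tag{C.16}$$
By (C.1) and (C.15), the posterior concentrates on (C.16).

Consider the matrices $M=(\Psi(f(u_i,u_j)))_{i<j}$ with $f$ as in (C.16) and $u\in S^n$. Cover the Sobolev ball in supremum norm, and round $u$ to a grid of mesh $n^{-C}$. By (C.14), this covers the matrices by $e^{o(E)}$ balls of supremum radius $C\epsilon_m$.

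Let $\|\cdot\|$ be the Euclidean norm over pairs. For a centre $M_0$, use the test that rejects when $\langle X^n-P,M_0-P\rangle\ge\frac12\|M_0-P\|^2$. By Hoeffding's inequality its errors are at most $\exp(-\|M_0-P\|^2/8)$, both under $P$ and under every $M$ with $\|M-M_0\|\le\frac14\|M_0-P\|$. Take the maximum of these tests over the balls that meet $\{\|M-P\|^2>n^2a^2/\log m\}$. Since $n^2a^2/\log m\ge E\log m$, (C.1) shows that the posterior concentrates on
$$\|M-P\|^2\le n^2a^2/\log m.\tag{C.17}$$

W.h.p., each of the $k$ sets $\{y:my/\rho-i\in[\frac14,\frac34]^d\}$ contains at least $c\rho^dn/k$ true positions. Select one vertex from each set uniformly at random. By (C.17), some selection has mean squared error $o(a^2)$ over its pairs. Write $y_i\in[0,\rho]^d$ for the true positions of the selected vertices, and $x_i$ for their positions in $u$. Since $f_m$ is uniformly bounded, $\Psi^{-1}$ is Lipschitz near the true probabilities. Hence, for all but $o(k^2)$ pairs $i\neq j$,
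$$\big|g(x_i,x_j)-f_0(y_i,y_j)-a\zeta_{ij}\big|\le a/2.\tag{C.18}$$

**Step 4: a pattern that needs room.** Divide $S$ into $k$ cubes of side $1/m$, called cells. We claim that there is a $\theta>0$, depending only on the prior, such that for large $m$ some $\zeta$ has the following property.

> If $\|g\|_{H^s}\le R$, and $x,y\in S^k$ satisfy (C.18) for at least three quarters of the pairs $i<j$, then the $x_i$ occupy more than $\theta k$ cells.

Here the indices are given any fixed order. We count the sign patterns that can be produced using at most $\theta k$ cells.

First round $x$ and $y$ to a grid of mesh $m^{-C}$, keeping each $x_i$ in its cell. For large $C$ this changes $g(x_i,x_j)-f_0(y_i,y_j)$ by at most $a/8$. It leaves $\exp(O(k\log m))$ possibilities. Fix one of them.

The points $(x_i,x_j)$ lie in at most $\theta^2k^2$ products $Q$ of two cells. Apply (A.5) with $\ell=1/m$, and put $B_Q=1+\lfloor b_Q/a\rfloor$. Then $\sum B_Q^2\le Ck^2$, so Hölder's inequality gives
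$$\sum_QB_Q^{2d/s}\le C\theta^{2\alpha/s}k^2.$$
The series $\sum_{b\ge1}\exp(-b^{2d/s})$ converges, so at most $\exp(C\theta^{2\alpha/s}k^2)$ integer vectors $(B_Q)$ satisfy this bound. For each vector, the Sobolev entropy bound supplies at most $\exp(C\theta^{2\alpha/s}k^2)$ families $(r_Q)$, one of which approximates all the remainders $g-g_Q$ to within $a/8$.

For a fixed family $(r_Q)$, the numbers
$$(g_Q+r_Q)(x_i,x_j)-f_0(y_i,y_j),\qquad(x_i,x_j)\in Q,$$
are affine functions of at most $C\theta^2k^2$ polynomial coefficients. By Sauer's lemma they have at most $\exp(C\theta^2\log(1/\theta)k^2)$ sign patterns, for small $\theta$. Wherever (C.18) held before rounding, the sign equals $\zeta_{ij}$.

The total number of patterns is thus at most
$$\exp\Big(C\big(\theta^{2\alpha/s}+\theta^2\log(1/\theta)\big)k^2+O(k\log m)\Big),$$
with $C$ depending only on the prior. A uniformly random $\zeta$ agrees with a given pattern on at least three quarters of the pairs with probability at most $\exp(-k(k-1)/16)$. For small $\theta$, a union bound proves the claim. We use such a $\zeta$ in step 1.

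**Step 5: the false community.** Let $T$ be the union of the cells occupied by the points $x_i$ of step 3. By step 4, $|T|>\theta$. We show that the oscillation of $\Psi\circ g$, averaged over all $k^2$ products of cells, tends to zero uniformly in $\|g\|_{H^s}\le R$.

Choose powers of two $h\to\infty$ with $ah^s\to0$, and apply (A.5) to cubes $Q$ of side $h/m$. The average of $\sup_Q|g-g_Q|^2$ is at most $Ca^2h^{2s}$, which tends to zero. It therefore suffices to treat the functions $\Psi\circ g_Q$.

Consider a non-zero polynomial of degree less than $s$ on the unit cube, normalized to supremum one. Every subcube of side $1/h$ that meets its zero set lies in the set where its modulus is at most $C/h$. The volume of that set tends to zero uniformly, by compactness of the normalized polynomials. For non-constant $g_Q$, apply this to $g_Q-\Psi^{-1}(v)$ and integrate over $v\in(0,1)$. The oscillation of $\Psi\circ g_Q$ on a subcube is the measure of the set of values $v$ that it takes there, so its average tends to zero.

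Now choose one $x_i$ in each cell of $T$. By (C.16), (C.18) and the oscillation bound,
$$\int_{T\times T}\big|\Psi\circ f-\Psi(f_0(0,0))\big|\le C(f_0)\rho+o(1).$$
So when the truth is $f_m$, the posterior concentrates on $\{\delta_\square(W,\mathscr K_\theta)\le C(f_0)\rho+o(1)\}$.

**Step 6: Baire's theorem.** For $l\ge1$, consider the truths in $\mathcal C^\beta$ for which
$$P_{0,n}\Pi\big(\delta_\square(W,\mathscr K_\theta)<1/l\,\big|\,X^n\big)>1-1/l\quad\text{for some }n\ge l.$$
They form an open set. It is dense by steps 1 to 5, because $\rho$ is arbitrary and $\theta$ does not depend on $\rho$. The intersection over $l$ is residual.

It remains to show that $\delta_\square(W_0,\mathscr K_\theta)>0$ on a dense open set. We first check that $\mathscr K_\theta$ is closed. Suppose that $\|w_l-w\|_\square\to0$ and that $w_l=v_l$ on $T_l\times T_l$, with $|T_l|\ge\theta$. Along a subsequence, $v_l\to v$ and $1_{T_l}\to\chi$ weakly in $L^2$. For measurable $A,A'$,
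$$\int_{A\times A'}\chi(x)\chi(y)\big(w(x,y)-v\big)\,dx\,dy=\lim_l\int_{(A\cap T_l)\times(A'\cap T_l)}(w-w_l)=0.$$
So $w=v$ almost everywhere on $\{\chi>0\}^2$, and $|\{\chi>0\}|\ge\int\chi\ge\theta$.

Finally, the non-constant symmetric polynomials are dense in $\mathcal C^\beta$. Their level sets are null sets, so their graphons lie outside $\mathscr K_\theta$. Since $f_0\mapsto W_0$ is continuous, the condition $\delta_\square(W_0,\mathscr K_\theta)>0$ holds on a dense open set. □

## References

[1] A. Barron and T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

[2] A. Barron, M. Schervish and L. Wasserman (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27.

[3] M. Birman and M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2.

[4] P. Diaconis and D. Freedman (1986). On the consistency of Bayes estimates. *Ann. Statist.* 14.

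[5] P. Diaconis and S. Janson (2008). Graph limits and exchangeable random graphs. *Rend. Mat. Appl.* 28.

[6] J. Doob (1949). Application of the theory of martingales. *Colloques Internationaux du CNRS* 13.

[7] T. Dupont and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.

[8] D. Freedman (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36.

[9] C. Gao, A. van der Vaart and H. Zhou (2020). A general framework for Bayes structured linear models. *Ann. Statist.* 48. arXiv:1506.02174.

[10] S. Ghosal and A. van der Vaart (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35.

[11] S. Graf and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions.* Lecture Notes in Math. 1730, Springer.

[12] P. Gruber (2004). Optimum quantization and its applications. *Adv. Math.* 186.

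[13] S. Janson (2013). *Graphons, Cut Norm and Distance, Couplings and Rearrangements.* NYJM Monographs 4.

[14] B. Kleijn (2016). On the frequentist validity of Bayesian limits. arXiv:1611.08444.

[15] O. Klopp, A. Tsybakov and N. Verzelen (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.

[16] J. Lloyd, P. Orbanz, Z. Ghahramani and D. Roy (2012). Random function priors for exchangeable arrays with applications to graphs and relational data. *Adv. Neural Inf. Process. Syst.* 25.

[17] L. Lovász (2012). *Large Networks and Graph Limits.* American Mathematical Society.

[18] S. Olhede and P. Wolfe (2014). Network histograms and universality of blockmodel approximation. *Proc. Natl. Acad. Sci. USA* 111.

[19] P. Orbanz and D. Roy (2015). Bayesian models of graphs, arrays and other exchangeable random structures. *IEEE Trans. Pattern Anal. Mach. Intell.* 37.

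[20] L. Schwartz (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

[21] C. Shalizi (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3.

[22] A. van der Vaart and H. van Zanten (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36.

[23] A. van der Vaart and H. van Zanten (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* 12.

[24] S. Walker (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.
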